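# ONE PRIOR FOR SEVERAL LOCATION EXPERIMENTS: ADMISSIBILITY OF THE UNIFORM PRIOR AND RECURRENCE UNDER CONTROL

Claude

*Autonomous unpublished manuscript*

We determine when a single prior for a location parameter $\theta\in R^n$ gives better posteriors than the uniform prior in every member of a family of experiments. Posteriors are compared under the squared $L_2$ risk of Gatsonis. The error densities are assumed to be rapidly decreasing and locally bounded away from zero, uniformly over the family; they need not be smooth or symmetric. Each experiment determines a Brownian motion. An improving prior exists if and only if a controller who may switch among these motions cannot reach every ball with probability arbitrarily close to one. The same criterion decides, for a compact family of normal problems with quadratic loss, whether some nonuniform prior has a minimax posterior mean in all of them. Combined with a matrix theorem of Eldan, Nazarov and Peres, it shows that for $n\ge3$ any $n-1$ experiments of the above kind admit a common improving prior, while certain sets of $n$ normal experiments admit none. Thus, among priors that do not depend on the experiment, the uniform prior is admissible in every dimension.

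*AMS subject classifications.* Primary 62C15, 62C10; secondary 60J45, 93E20.

*Key words and phrases.* Location parameter, noninformative priors, admissibility, Stein phenomenon, controlled diffusion, recurrence.

## 1. Introduction.

Gatsonis (1984) treated the choice of a posterior as an estimation problem, with the posterior of the true but unknown prior as the target. For a location parameter he showed, under regularity conditions, that the posterior of the uniform prior is admissible in dimensions 1 and 2 and inadmissible in higher dimensions. He took this as an argument against the uniform prior when $n\ge3$.

His improvements are fitted to the error density. So are the familiar shrinkage priors for a normal mean, which depend on the covariance matrix and the loss (Berger, 1976; for prediction, Kobayashi and Komaki, 2008). A prior, however, is supposed to describe $\theta$ before an experiment has been chosen. This leads to the question studied here. Given the experiments that might be performed, is there one prior that does better than the uniform prior whichever is used?

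We answer the question for families of densities that are uniformly rapidly decreasing and locally bounded away from zero. To each density $f$ we attach a matrix $M_f$, which for a normal density is a multiple of the covariance matrix. Consider a Brownian motion whose covariance can be switched at will among these matrices. In Section 3 we show that if it can be made recurrent, then no nonconstant prior is even as good as the uniform prior throughout the family. In Section 4 we show that otherwise one prior is strictly better in every experiment, for every true prior under which the uniform posterior has finite risk. Both sections also treat the posterior mean of a normal vector under quadratic loss.

Section 5 draws three consequences for $n\ge3$.

1. Any $n-1$ experiments of this kind admit a common improving prior, and some sets of $n$ normal experiments do not.
2. The normal experiments whose covariance matrices have eigenvalues in $[1,\kappa]$ admit one exactly when $\kappa<n-1$.
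3. There are families which admit an improving prior but no elliptically symmetric one. An example is given by the three covariance matrices $\operatorname{diag}(2,1,1)$, $\operatorname{diag}(1,2,1)$ and $\operatorname{diag}(1,1,2)$.

The link between admissibility and recurrence is due to Brown (1971), and for formal posteriors to Eaton (1992). Later work includes Hartigan (2010) and Takanashi and McAlinn (2026). Kubokawa, Marchand and Strawderman (2015) study predictive densities under $L_2$ loss. In these papers the experiment is fixed and there is a single process. Closer to our question, Brown (1975) asked when one estimator improves on the usual one for a set of losses, and Matsuda and Strawderman (2022) found priors that are minimax for a family of quadratic losses on a matrix mean. The sufficiency of superharmonicity for posterior means is due to Stein (1981), and the trace condition used in Section 5 goes back to Bock (1975).

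The probabilistic and analytic facts that we use also have a history. Peres, Popov and Sousi (2013) studied walks that switch among several step distributions, and gave recurrent examples with $n$ distributions in $R^n$. Eldan, Nazarov and Peres (2018) proved the matrix theorem which rules out $n-1$. Liouville theorems for the corresponding nonlinear operators are in Cutrì and Leoni (2000) and Armstrong, Sirakov and Smart (2011). What is new here, as far as we know, is the equivalence with the statistical problem.

The difficult direction is admissibility. The usual comparison with a sequence of diffuse priors cannot work one experiment at a time, because in each single experiment the uniform prior is inadmissible. Instead we extract from an arbitrary competing prior one smooth function that satisfies a differential inequality for every experiment. No error term may remain in that inequality, since the theorem has to cover borderline families such as $\kappa=n-1$.

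## 2. Definitions and preliminary results.

Write $\langle x\rangle=1+|x|$, $|\xi|_M^2=\xi^TM\xi$ and $L_Mu=\operatorname{tr}(M\nabla^2u)$. The $N(0,A)$ density is $\phi_A$. The letters $c,C,N$ denote positive constants that may change from line to line. They depend only on $n$ and on the uniform bounds assumed for the family in question.

An experiment is an observation $X$ with density $f(x-\theta)$. A nonempty family $\mathscr F$ of densities is *regular* if, for every $k$,

$$\sup_{f\in\mathscr F}\sup_z\,\langle z\rangle^kf(z)<\infty,\qquad \inf_{f\in\mathscr F}\inf_{|z|\le k}f(z)>0. \tag{2.1}$$

Finite sets of normal, logistic or double exponential densities are regular. So is any set of densities $\phi_A$ whose matrices have eigenvalues in a fixed compact subinterval of $(0,\infty)$.

For a prior density $\pi$ let $m_\pi=f*\pi$ and $Q_\pi(\theta\mid x)=f(x-\theta)\pi(\theta)/m_\pi(x)$. The uniform prior gives $\bar\delta(\theta\mid x)=f(x-\theta)$. Following Gatsonis, the risk of a procedure $\delta$ when the true prior is $\pi$ is

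$$R_f(\pi,\delta)=\int\|\delta(\cdot\mid x)-Q_\pi(\cdot\mid x)\|^2\,m_\pi(x)\,dx,$$

where $\|\cdot\|$ is the $L_2$ norm. Let $\Pi_f$ be the set of probability densities $\pi$ with $R_f(\pi,\bar\delta)<\infty$.

A *working prior* is any measurable $\nu\ge0$ such that, for each $f\in\mathscr F$ and almost every $x$, we have $0<m_\nu(x)<\infty$ and $Q_\nu(\cdot\mid x)\in L_2$. It is *as good as the uniform prior on* $\mathscr F$ if

$$R_f(\pi,Q_\nu)\le R_f(\pi,\bar\delta)\qquad\text{for all } f\in\mathscr F,\ \pi\in\Pi_f. \tag{2.2}$$

It *replaces* the uniform prior on $\mathscr F$ if all these inequalities are strict.

The matrix attached to an experiment is

$$M_f=\int(z-\mu)(z-\mu)^Tf(z)^2\,dz,\qquad \mu=\int zf(z)\,dz.$$

For $f=\phi_A$ it is a positive multiple of $A$. For a regular family, $cI\le M_f\le CI$.

Let $\mathscr M$ be any set of matrices with $cI\le M\le CI$. A *strategy* is a progressively measurable $\mathscr M$-valued functional $M_t$ of a standard Brownian motion $W$. It produces the process $Y_t=\int_0^tM_s^{1/2}dW_s$. For an open ball $B$ put

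$$H_B(y)=\sup_{\text{strategies}}P(y+Y_t\in B\text{ for some }t\ge0).$$

We call $\mathscr M$ *recurrent* if $H_B\equiv1$ for every $B$, and *transient* otherwise. The following is a standard kind of result in control theory.

**PROPOSITION 2.1.** *The following are equivalent.*

(a) *$\mathscr M$ is transient.*

(b) *Some nonconstant positive $u_0\in C^2(R^n)$ satisfies $L_Mu_0\le0$ for all $M\in\mathscr M$.*

(c) *Some nonconstant $w\in C^2(R^n)$ satisfies $L_Mw\le-\gamma|\nabla w|^2$ for some $\gamma>0$ and all $M\in\mathscr M$.*

*When they hold, there is a nonconstant $u\in C^2(R^n)$ with*

$$0<u<1,\qquad L_Mu\le-|\nabla u|_M^2\quad\text{for all }M\in\mathscr M. \tag{2.3}$$

*Any such $u$ satisfies*

$$-u*L_Mg\ \ge\ g*|\nabla u|_M^2 \tag{2.4}$$

*for every positive $g\in C^2$ such that $g$, $\nabla g$ and $\nabla^2g$ are integrable.*

PROOF. Assume (b), and choose $y$ and $B$ with $u_0(y)<\inf_Bu_0$. Under any strategy $u_0(y+Y_t)$ is a positive supermartingale. Hence $H_B(y)\le u_0(y)/\inf_Bu_0<1$, which is (a).

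Assume (a), and let $H=H_B\not\equiv1$. For each strategy the hitting probability is lower semicontinuous in $y$, so $H$ is the supremum over a countable set of strategies. Use a fixed $M$ up to time $t$, and then a nearly optimal member of this countable set. This gives $H\ge\phi_{tM}*H$. In particular $H$ is not equal to 1 almost everywhere, although it equals 1 on $B$. For a smooth probability density $\omega$ with small support, $u_0=1+\omega*H$ is therefore nonconstant. It satisfies $u_0\ge\phi_{tM}*u_0$, and letting $t\to0$ gives (b).

Given (b), the function $u=1-e^{-u_0}$ satisfies (2.3), and hence (c). Given (c), the function $e^{\beta w}$ satisfies (b) for small $\beta>0$.

For (2.4), multiply (2.3) by a translate of $g\,\chi(\cdot/k)$, where $\chi\geq0$ is a smooth cutoff. Integrate by parts twice, and let $k\to\infty$ using Fatou's lemma and the boundedness of $u$. □

By (b), transience is unaffected if each matrix is multiplied by its own positive constant.

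We next write down the risk difference. For a fixed $f$ and a working prior $\nu$, put

$$Dg(x,z)=g(x-z)-(f*g)(x),\qquad t(x,z)=\frac{\nu(x-z)}{m_\nu(x)}-1,$$

$$d(x)^2=\int f(z)^2t(x,z)^2\,dz=\|Q_\nu(\cdot\mid x)-\bar\delta(\cdot\mid x)\|^2.$$

At the point $\theta=x-z$ we have $Q_\nu-\bar\delta=ft$ and $Q_\pi-\bar\delta=fD\pi/m_\pi$. Hence $R_f(\pi,\bar\delta)=\iint f^2(D\pi)^2/m_\pi\,dz\,dx$. If $\pi\in\Pi_f$ and $\int m_\pi d^2<\infty$, then

$$R_f(\pi,\bar\delta)-R_f(\pi,Q_\nu)=2\iint f^2\,t\,D\pi\,dz\,dx-\int m_\pi d^2\,dx. \tag{2.5}$$

Our smoothing kernel will have both heavy tails and a compactly supported Fourier transform. Fix a nonzero, nonnegative, radial Schwartz function $\zeta$ whose Fourier transform is supported in the unit ball. Let $h$ be the probability density proportional to $\zeta*\langle\cdot\rangle^{-n-1}$, and put $h_b(x)=b^{-n}h(x/b)$. Then $c\langle x\rangle^{-n-1}\le h(x)\le C\langle x\rangle^{-n-1}$, and for $b\ge1$,

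$$h_b(x+z)\le C\langle z\rangle^{n+1}h_b(x),\qquad|\nabla^jh_b|\le C_jb^{-j}h_b. \tag{2.6}$$

Also, the average of a nonnegative function $F$ over the ball $B(y,b)$ is at most $C(h_b*F)(y)$.

**LEMMA 2.1.** *Let $v\in C^1$ satisfy $|\nabla v|\le C$, and $h_b*|\nabla v|^2\le Cb^{-2}$ for all $b\ge1$. Put $a(x,z)=v(x-z)-v(x)$. Then $e^{|a(x,z)|}\le C\langle z\rangle^N$, and*

$$\int h_b(x-y)\,a(x,z)^2dx\le C\langle z\rangle^{n+3}(h_b*|\nabla v|^2)(y).$$

PROOF. The average of $|\nabla v|$ over any ball of radius $b\ge1$ is at most $C/b$. By Poincaré's inequality, the averages of $v$ over such a ball and over a ball of radius $2b$ containing it differ by at most $C$. The Lipschitz bound handles unit balls, and chaining gives $|a(x,z)|\le C\log(2+|z|)$.

The second claim follows from (2.6) and $a(x,z)^2\le|z|^2\int_0^1|\nabla v(x-\tau z)|^2d\tau$. □

Linearizing (2.5) will lead to a convolution operator. With $\check f(z)=f(-z)$, define the symmetric signed measure

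$$\ell=\|f\|^2(\delta_0+\check f*f)-\check f^{\,2}*f-\check f*f^2,$$

where $\delta_0$ is the unit mass at 0. Expanding the product shows that

$$\iint f^2\,Dg\,D\pi\,dz\,dx=\int g\,(\ell*\pi)=\int\pi\,(\ell*g). \tag{2.7}$$

Fubini's theorem justifies this if $g$ is bounded and $\pi$ is integrable. It also does so if $|\pi|\le Ch_b(\cdot-y)$ and $\int h_b|g|<\infty$. The next lemma lets us exchange $\ell$ for $-L_{M_f}$ exactly.

**LEMMA 2.2.** *Let $\mathscr F$ be regular. There is $b_0\geq1$ such that, for each $f\in\mathscr F$ and $b\ge b_0$, there are smooth even probability densities $h_b^+$ and $h_b^-$, depending on $f$, with*

$$\tfrac12h_b\le h_b^\pm\le2h_b,\qquad|\nabla^jh_b^\pm|\le Cb^{-j}h_b\quad(j=1,2),$$

$$\ell*h_b=-L_{M_f}h_b^+,\qquad \ell*h_b^-=-L_{M_f}h_b.$$

PROOF. Write $M=M_f$. The Fourier transform of $\ell$ is

$$\psi(\xi)=\int f(z)^2\,|e^{-i\xi\cdot z}-\hat f(\xi)|^2dz.$$

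It is even and smooth, with derivatives of each order bounded uniformly in $f$. Taylor expansion gives $\psi(\xi)=|\xi|_M^2+O(|\xi|^4)$. Put

$$\sigma^+=\frac{\psi}{|\xi|_M^2}-1,\qquad\sigma^-=\frac{|\xi|_M^2}{\psi}-1,\qquad\sigma^\pm(0)=0.$$

For $0<|\xi|\le c$ these satisfy $|\partial^\alpha\sigma^\pm|\le C_\alpha|\xi|^{2-|\alpha|}$.

Let $\chi$ be a smooth radial cutoff, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. For large $b$, let $K^\pm$ be the inverse transform of $\sigma^\pm(\xi/b)\chi(\xi)$. Split this function smoothly into pieces supported where $|\xi|$ is of order $2^{-j}$, $j\ge0$. By integration by parts, the inverse transform of the $j$th piece is bounded by

$$Cb^{-2}2^{-j(n+2)}(1+2^{-j}|x|)^{-n-1}\le Cb^{-2}2^{-j}\langle x\rangle^{-n-1}.$$

Thus $|K^\pm|\le Cb^{-2}\langle x\rangle^{-n-1}$, and $|K^\pm*\nabla^jh|\le Cb^{-2}h$ for $j=0,1,2$.

Set $h_b^\pm(x)=b^{-n}(h+K^\pm*h)(x/b)$. The stated bounds hold for large $b$. The Fourier transform of $h_b^\pm$ is $(1+\sigma^\pm)\hat h_b$, which gives total mass 1 and both identities. □

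## 3. Admissibility.

**(I) The normal mean.** We begin with point estimation, where the method is easiest to see. Let $X\sim N(\theta,A)$, with loss $|\hat\theta-\theta|_G^2$. Let $\mathscr C$ be a nonempty set of pairs $(A,G)$ whose eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Here a prior is any nonzero Borel measure $\nu$ such that $\phi_A*\nu$ is everywhere finite for each $A$ that occurs. Its posterior mean is $x+A\nabla\log(\phi_A*\nu)(x)$. The minimax risk is $\operatorname{tr}(GA)$, which is the risk of $X$.

**THEOREM 3.1.** *Suppose that $\{AGA:(A,G)\in\mathscr C\}$ is recurrent. If the posterior mean of $\nu$ is minimax for every pair in $\mathscr C$, then $\nu$ is a multiple of Lebesgue measure.*

PROOF. Fix $A_0$ with $A_0\ge3A$ for all the matrices $A$. For a given pair put $M=AGA$, $v=\log(\phi_A*\nu)$ and $\varphi=\phi_{A_0-A}$.

Take the true prior to be $\phi_{A_0-2A}*h_b(\cdot-y)$. Its marginal density is $g=\varphi*h_b(\cdot-y)$. By (2.6), $g$ is comparable to $h_b(\cdot-y)$, and $|\nabla g|\le Cb^{-1}g$. An estimator $x+A\gamma(x)$ exceeds the minimum Bayes risk by $\int g\,|\gamma-\nabla g/g|_M^2$. Minimaxity therefore gives

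$$\int g\,|\nabla v-\nabla g/g|_M^2\le\int|\nabla g|_M^2/g\le Cb^{-2}.$$

With $E=h_b*|\nabla v|^2$, it follows that

$$E(y)\le Cb^{-2},\qquad cE(y)\le\int\nabla g^TM\nabla v. \tag{3.1}$$

The function $F(x)=v(x)+\frac12(x-y)^TA^{-1}(x-y)$ is convex. By monotonicity of its gradient, $|\nabla F(x)|\ge\frac12|\nabla v(y)|$ whenever $x-y$ makes an angle of at most $60^\circ$ with $\nabla v(y)$. Taking $b=1$ in (3.1) now shows that $|\nabla v|\le C$. Hence Lemma 2.1 applies to $v$.

Define $V=\log(\phi_{A_0}*\nu)=\log(\varphi*e^v)$. The first expression shows that $V$ does not depend on the pair. The remainder $r=V-\varphi*v$ satisfies

$$0\le r(x)\le\int\varphi(z)\,\big(e^{a(x,z)}-1-a(x,z)\big)\,dz,$$

so $h_b*r\le CE$ by Lemma 2.1. Put $w=h_b*V$. Integration by parts gives

$$\int\nabla g^TM\nabla v=-L_Mw(y)+\big((L_Mh_b)*r\big)(y)\le-L_Mw(y)+Cb^{-2}E(y).$$

Fix one large $b$, the same for all pairs. By (3.1), $-L_Mw\ge cE$. On the other hand, since $E\le C$,

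$$|\nabla w|\le h_b*\varphi*|\nabla v|+|\nabla h_b|*r\le CE^{1/2}.$$

Thus $L_Mw\le-c|\nabla w|^2$ for every pair. By Proposition 2.1, $w$ is constant, and so $E=0$. Then $\phi_A*\nu$ is constant, and the uniqueness theorem for Laplace transforms identifies $\nu$. □

**(II) The general location parameter case.** We return to the risk $R_f$. The competing prior is not assumed to be continuous, bounded or positive, and no growth condition is placed on it.

**THEOREM 3.2.** *Let $\mathscr F$ be regular, and suppose that $\{M_f:f\in\mathscr F\}$ is recurrent. Then every working prior that is as good as the uniform prior on $\mathscr F$ is constant almost everywhere.*

Let $\nu$ satisfy (2.2). The function $\log\nu$ need not be locally integrable, so we construct a substitute for it. The proof rests on three lemmas, in which $m=m_\nu$ and $E=h_b*d^2$. Both $m$ and $E$ depend on $f$.

**LEMMA 3.1.** *We have $E\le Cb^{-2}$ for all $b\ge1$. If $b\ge b_0$ and $\pi=h_b^-(\cdot-y)$, then*

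$$|D\pi(x,z)|\le Cb^{-1}\langle z\rangle^{n+2}h_b(x-y), \tag{3.2}$$

$$cE(y)\le\iint f^2\,t\,D\pi\,dz\,dx. \tag{3.3}$$

PROOF. Let $\pi$ be either $h_b(\cdot-y)$ or $h_b^-(\cdot-y)$. The mean value theorem, (2.1), (2.6) and Lemma 2.2 give (3.2), and also $m_\pi\ge c\,h_b(\cdot-y)$. Therefore $R_f(\pi,\bar\delta)\le Cb^{-2}$. By (2.2) and the triangle inequality, $\int m_\pi d^2\le4R_f(\pi,\bar\delta)$. This is the bound on $E$. It also allows us to use (2.5), which gives (3.3). □

**LEMMA 3.2.** *There is a smooth radial probability density $\omega$ of compact support, not depending on $f$, such that $\rho=\omega*\nu$ is finite and positive. With $v=\log\rho$ and $s=\nu/\rho-1$, the function $v$ satisfies the hypotheses of Lemma 2.1. Moreover, for each $f$ and each $b\geq1$,*

$$|m/\rho-1|\le Cd\ \text{ a.e.},\qquad h_b*(|\nabla v|^2+s^2)\le CE. \tag{3.4}$$

PROOF. The lower bound in (2.1) gives, for each fixed $k$,

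$$\int_{|z|\le k}t(x,z)^2dz\le C_k\,d(x)^2. \tag{3.5}$$

By Lemma 3.1, the average of $d^2$ over any ball of radius $b\geq1$ is at most $Cb^{-2}$. So there is $r_0\ge1$, independent of $f$, such that every ball $B(x,r_0)$ contains a point $y$ with the following properties: $0<m(y)<\infty$, and the average of $|t(y,z)|$ over $|z|\le1$ is at most $\frac12$. Writing $\nu(B)=\int_B\nu$, we get

$$\nu(B(y,1))\ge c\,m(y)\ge c'\,\nu(B(y,5r_0)).$$

Hence, for all $x$,

$$0<\nu(B(x,4r_0))\le C\,\nu(B(x,2r_0))<\infty.$$

Choose $\omega$ supported in $B(0,3r_0)$ and positive on the closure of $B(0,2r_0)$. Then $\rho$ is smooth and positive, and $|\nabla\rho|\le C\rho$. That is, $|\nabla v|\le C$.

For almost every $x$, and for $|\theta-x|\le1$, we have

$$\frac{\rho(\theta)}{m(x)}-1=\int\omega(\theta-x+z)\,t(x,z)\,dz,\qquad\frac{\nabla\rho(x)}{m(x)}=\int\nabla\omega(z)\,t(x,z)\,dz. \tag{3.6}$$

By (3.5), both are bounded by $Cd(x)$. Where $d$ is below a small constant, this gives $m\le2\rho$ and so $|\nabla v|\le Cd$. Elsewhere the same inequality follows from $|\nabla v|\le C$. Thus $h_b*|\nabla v|^2\le CE\le Cb^{-2}$, and Lemma 2.1 applies.

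That lemma gives $\nu(B(x-z,1))\le C\rho(x-z)\le C\langle z\rangle^N\rho(x)$. Summing over a grid and using the rapid decrease of $f$, we obtain $m\le C\rho$. So $m(x)/\rho(\theta)$ is bounded for $|\theta-x|\le1$, and (3.6) yields

$$|m(x)/\rho(\theta)-1|\le Cd(x).$$

This contains the first part of (3.4). Finally,

$$s(\theta)=t(x,x-\theta)\frac{m(x)}{\rho(\theta)}+\Big(\frac{m(x)}{\rho(\theta)}-1\Big),$$

so $\int_{B(x,1)}s^2\le Cd(x)^2$. Multiplying by $h_b(x-y)$ and integrating in $x$ gives $h_b*s^2\le CE$. □

Our substitute for $\log\nu$ is

$$V=v+s.$$

It does not depend on $f$. By Lemmas 2.1 and 3.2, $\int h_b|V|<\infty$.

**LEMMA 3.3.** *For $b\geq b_0$ and $\pi=h_b^-(\cdot-y)$,*

$$\iint f^2\,|t-DV|\,|D\pi|\,dz\,dx\le Cb^{-1}E(y).$$

PROOF. With $a=v(x-z)-v(x)$ and $s=s(x-z)$, write

$$\frac{\nu(x-z)}{\rho(x)}=e^a(1+s)=1-v(x)+V(x-z)+r(x,z), \tag{3.7}$$

where $r=(e^a-1-a)+(e^a-1)s$. Then $|r|\le e^{|a|}(a^2+s^2)$. By Lemma 2.1, (2.6) and (3.4),

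$$\int h_b(x-y)\,|r(x,z)|\,dx\le C\langle z\rangle^NE(y). \tag{3.8}$$

Let $\bar r(x)=\int f(z)r(x,z)\,dz$. Subtracting from (3.7) its integral against $f(z)\,dz$ gives $t\,m/\rho=DV+r-\bar r$. Equivalently,

$$t-DV=r-\bar r-(m/\rho-1)\,t.$$

Now apply (3.2). By (3.8) and (2.1), the terms $r$ and $\bar r$ contribute at most $Cb^{-1}E(y)$. So does the last term, because $|m/\rho-1|\le Cd$ and, by the Cauchy–Schwarz inequality, $\int f^2\langle z\rangle^{n+2}|t|\,dz\le Cd$. □

PROOF OF THEOREM 3.2. Put $w=h_b*V$. This is a smooth function that does not depend on $f$. For $\pi=h_b^-(\cdot-y)$, formula (2.7) and Lemma 2.2 give the exact identity

$$\iint f^2\,DV\,D\pi\,dz\,dx=\int V(\theta)\,(\ell*h_b^-)(\theta-y)\,d\theta=-L_{M_f}w(y).$$

Together with (3.3) and Lemma 3.3, this yields $-L_{M_f}w\ge(c-Cb^{-1})E$.

Fix one $b$ so large that $c-Cb^{-1}\ge c/2$ for all $f$. By (3.4),

$$|\nabla w|\le h_b*|\nabla v|+|\nabla h_b|*|s|\le CE^{1/2}.$$

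Consequently

$$-L_{M_f}w\ \ge\ cE\ \ge\ c'|\nabla w|^2\qquad\text{for every }f\in\mathscr F. \tag{3.9}$$

Recurrence forces $w$ to be constant, and then $E=0$. Thus $\nu(x-z)=m(x)$ for almost all $(x,z)$, and $\nu$ is constant almost everywhere. □

**REMARK.** Recurrence was used only in the last step. Without it, we have shown that any nonconstant $\nu$ satisfying (2.2) produces a nonconstant solution $w$ of (3.9). If $\nu$ is radial, so is $w$, since $\omega$ and $h$ are radial.

## 4. Inadmissibility.

**(I) The normal mean.** In the setting of Theorem 3.1, the converse follows from Stein's (1981) calculation.

**THEOREM 4.1.** *Suppose that $\{AGA:(A,G)\in\mathscr C\}$ is transient. Then there is a prior density $\nu$ with $1<\nu<2$ whose posterior mean has risk less than $\operatorname{tr}(GA)$, for all $\theta$ and all $(A,G)\in\mathscr C$.*

PROOF. Take $\nu=1+u$, with $u$ as in (2.3). For a given pair let $M=AGA$ and $m=\phi_A*\nu$. By (2.4), $L_Mm<0$ everywhere. The function $m$ is bounded below and has bounded derivatives, so Stein's identity applies. It shows that the risk minus $\operatorname{tr}(GA)$ equals

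$$E_\theta\Big[\frac{2L_Mm(X)}{m(X)}-\frac{|\nabla m(X)|_M^2}{m(X)^2}\Big]<0.\qquad\square$$

**(II) The general location parameter case.**

**THEOREM 4.2.** *Let $\mathscr F$ be regular, and suppose that $\{M_f:f\in\mathscr F\}$ is transient. Then there is a smooth prior $\nu$ with $1<\nu<2$ that replaces the uniform prior on $\mathscr F$. The same $\nu$ does so for all the rescaled densities $\tau^{-n}f(z/\tau)$, where $f\in\mathscr F$ and $0<\tau\le1$.*

PROOF. Take $u$ as in (2.3), any $b\ge b_0$, and $0<\varepsilon\le\log2$. Put

$$U=h_b*u,\qquad\Gamma=h_b*|\nabla u|^2,\qquad\nu=e^{\varepsilon U}.$$

The function $\Gamma$ is positive everywhere, and it is bounded by (2.4) with $g=h_b$. Lemma 2.2, together with (2.4) for $g=h_b^+$, gives

$$\ell*U=-u*L_{M_f}h_b^+\ge c\,\Gamma. \tag{4.1}$$

By Jensen's inequality, $|\nabla U|^2\le\Gamma$. By (2.6),

$$\Gamma(x+z)\le C\langle z\rangle^{n+1}\Gamma(x). \tag{4.2}$$

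Hence $DU(x,z)^2\le C\langle z\rangle^{n+3}\Gamma(x)$. We also have $|DU|\le1$ and $\int f\,DU\,dz=0$. Since

$$1+t=e^{\varepsilon DU}\Big/\int fe^{\varepsilon DU}dz,$$

Taylor's theorem yields

$$|t-\varepsilon DU|\le C\varepsilon^2\langle z\rangle^{n+3}\Gamma(x),\qquad d(x)^2\le C\varepsilon^2\Gamma(x).$$

Let $\pi\in\Pi_f$. Since $d$ is bounded, (2.5) applies. In it, replace $t$ by $\varepsilon DU$ and use (2.7). To bound the error, use $|D\pi(x,z)|\le\pi(x-z)+m_\pi(x)$ and (4.2). With (4.1), this gives

$$R_f(\pi,\bar\delta)-R_f(\pi,Q_\nu)\ \ge\ 2\varepsilon\int\pi\,(\ell*U)-C\varepsilon^2\int\pi\Gamma\ \ge\ (c\varepsilon-C\varepsilon^2)\int\pi\Gamma.$$

The right side is positive for small $\varepsilon$, and the choice of $\varepsilon$ does not depend on $f$, $\pi$, $b$ or $u$.

For a rescaled density, substitute $\theta=\tau\theta'$. This restores $f$, multiplies both risks by the same constant, and replaces $(b,u)$ by $(b/\tau,\,u(\tau\,\cdot))$. The new pair still satisfies $b/\tau\ge b_0$ and (2.3), so the same $\varepsilon$ works. □

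**REMARKS.** (i) For normal experiments, the last assertion says that one prior serves for all sample sizes, since all the posteriors depend on the sample only through its mean.

(ii) The priors constructed here are improper. We do not claim that they are admissible, or that the improvement is large.

## 5. Which families admit a common prior.

Theorems 3.2 and 4.2 reduce the statistical question to condition (b) of Proposition 2.1, and so do Theorems 3.1 and 4.1. We use two elementary tests for that condition. Let $\lambda_1$ denote the largest eigenvalue.

**LEMMA 5.1.** (i) *If there are a matrix $T\ne0$ and $\beta>0$ with $\operatorname{tr}(T^TMT)\ge(2+\beta)\lambda_1(T^TMT)$ for all $M\in\mathscr M$, then $\mathscr M$ is transient.*

(ii) *If for every unit vector $e$ some $M\in\mathscr M$ satisfies $\operatorname{tr}M\le2e^TMe$, then $\mathscr M$ is recurrent.*

PROOF. (i) Direct differentiation shows that $u_0(x)=(1+|T^Tx|^2)^{-\beta/2}$ satisfies $L_Mu_0\le0$.

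(ii) Let $u_0>0$ satisfy $L_Mu_0\le0$ for all $M$. Fix $y$ and $r>0$, and put $\Psi(x)=(\log(|x-y|/r))^{1/2}$ for $|x-y|\ge r$. As a function of $\varrho=|x-y|>r$, it satisfies $\Psi'>0$ and $\Psi''<-\Psi'/\varrho$. With $e=(x-y)/\varrho$ and the corresponding $M$,

$$L_M\Psi(x)<(\operatorname{tr}M-2e^TMe)\,\Psi'/\varrho\le0.$$

So $u_0+\varepsilon\Psi$ has no local minimum in $|x-y|>r$. It tends to infinity, and therefore attains its minimum on the sphere $|x-y|=r$. Letting $\varepsilon\to0$ and then $r\to0$ gives $u_0\ge u_0(y)$. Since $y$ is arbitrary, $u_0$ is constant. □

We also use the theorem of Eldan, Nazarov and Peres (2018), in the following special case.

> If $n\ge3$ and $M_1,\dots,M_{n-1}$ are positive definite $n\times n$ matrices, there is a matrix $T$ such that $\lambda_1(T^TM_iT)<\frac12\operatorname{tr}(T^TM_iT)$ for every $i$.

**THEOREM 5.1.** *Let $n\ge3$.*

(i) *On every regular family of at most $n-1$ experiments, some prior replaces the uniform prior.*

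(ii) *Let $e_1,\dots,e_n$ be the coordinate vectors and $A_i=e_ie_i^T+\eta I$. For all sufficiently small $\eta>0$, only constant priors are as good as the uniform prior on the $n$ experiments $N(\theta,A_i)$.*

PROOF. Part (i) follows from the quoted theorem, Lemma 5.1(i) and Theorem 4.2.

For (ii), consider the function

$$\Psi(x)=\sum_{j=1}^n\big(x_j^2+\gamma^2|x|^2\big)^{1/4}.$$

It is homogeneous of degree $\frac12$ and smooth away from 0. Let $|x|=1$, and choose $i$ with $x_i^2\ge1/n$. For $j\ne i$, the second derivative in $x_i$ of the $j$th term is at most $\frac12\gamma^{1/2}$. That of the $i$th term tends to $-\frac14|x_i|^{-3/2}\le-\frac14$ as $\gamma\to0$, uniformly in such $x$. So we can fix $\gamma>0$ with $\partial_i^2\Psi(x)\le-\frac18$.

For small $\eta$ we then have $L_{A_i}\Psi(x)=\partial_i^2\Psi(x)+\eta\Delta\Psi(x)<0$. By homogeneity, $\min_iL_{A_i}\Psi<0$ at every $x\ne0$.

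Suppose that $u_0>0$ and $L_{A_i}u_0\le0$ for all $i$. The function $u_0+\varepsilon\Psi(\cdot-y)$ attains its minimum, and it can do so only at $y$. Letting $\varepsilon\to0$ gives $u_0\ge u_0(y)$ for every $y$, so $u_0$ is constant. Hence $\{A_i\}$ is recurrent, and Theorem 3.2 applies. □

In particular, in no dimension is a nonconstant prior as good as the uniform prior in all normal experiments. For $n\le2$ this already follows from Lemma 5.1(ii) with the single matrix $I$. There is no conflict with the inadmissibility theorem of Gatsonis, because his dominating procedure is allowed to change with the experiment.

**THEOREM 5.2.** *Let $\kappa\ge1$, and let $\mathscr F$ consist of the densities $\phi_A$ with $I\le A\le\kappa I$. If $\kappa<n-1$, some prior replaces the uniform prior on $\mathscr F$. If $\kappa\ge n-1$, only constant priors are as good as it.*

PROOF. On this family $\operatorname{tr}A/\lambda_1(A)\ge1+(n-1)/\kappa$. If $\kappa<n-1$, Lemma 5.1(i) applies with $T=I$. If $\kappa\ge n-1$, Lemma 5.1(ii) applies with the matrices $I+(\kappa-1)ee^T$. Now use Theorems 4.2 and 3.2. □

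The threshold is that of the Liouville theorem of Cutrì and Leoni (2000).

**REMARK.** Theorems 3.1 and 4.1 give the same conclusions for posterior means.

- For any $n-1$ pairs $(A,G)$, with $n\ge3$, one prior has a posterior mean that dominates $X$ in each.
- For the $n$ experiments of Theorem 5.1(ii), with $G=A^{-1}$ or $G=I$, only the uniform prior has a posterior mean that is minimax in each.
- For $I\le A\le\kappa I$, the condition for a common improving prior is $\kappa<n-1$ when $G=A^{-1}$, and $\kappa<\sqrt{n-1}$ when $G=I$.

**EXAMPLE.** *A family that needs a nonelliptical prior.* The trace condition of Lemma 5.1(i) is not necessary. Let $n\ge3$, and take the $n$ experiments $N(\theta,A_i)$ with $A_i=e_ie_i^T+\eta I$ and $\eta=1/(n-2)$. For $n=3$ these are the three experiments mentioned in the introduction.

We first show that the uniform prior can be replaced. On the unit sphere,

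$$L_{A_i}(-\log|x|)=-2(1-x_i^2),$$

which is negative except at $\pm e_i$. At those two points the function $F(x)=\sum_jx_j^4/|x|^4$ has $L_{A_i}F=-4\eta(n-1)<0$. By compactness and homogeneity, for small $\varepsilon>0$ the function $w=-\log|x|+\varepsilon F$ satisfies $L_{A_i}w\le-c|x|^{-2}$ for all $i$ and all $x\neq0$.

Since $|\nabla w|\le C/|x|$, we have $L_{A_i}e^{\beta w}<0$ for small $\beta>0$ and $x\neq0$. Compose $e^{\beta w}$ with a smooth, concave, nondecreasing function which is the identity on $[0,1]$ and is eventually constant. The result extends smoothly to the origin and satisfies Proposition 2.1(b). Theorem 4.2 now supplies the prior.

Next, suppose that $\nu$ is a function of $|T^T(\theta-\theta_0)|$ for a nonsingular $T$, and that $\nu$ is as good as the uniform prior on this family. After an affine change of variables, $\nu$ is radial and the covariance matrices are $T^TA_iT$. Choose $i$ to maximize $S_i=|T^Te_i|^2$, and let $A=T^TA_iT$. Then

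$$\operatorname{tr}A\le(1+n\eta)S_i=2(1+\eta)S_i\le2\lambda_1(A).$$

By the remark after Theorem 3.2, a nonconstant $\nu$ would give a nonconstant radial $w$ with $L_Aw\le-c|\nabla w|^2$. Being radial, $w$ would satisfy the same inequality for every rotation of $A$. But the set of these rotations is recurrent by Lemma 5.1(ii), which contradicts Proposition 2.1. So $\nu$ is constant.
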